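# Truthful Opinion Dynamics: A Constant-Factor Mechanism Without Payments on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalan and Papachristou showed that users who misreport their intrinsic opinions can greatly raise the cost of Friedkin–Johnsen opinion formation. We ask whether a platform can remove the incentive to misreport. The platform knows the network and the susceptibilities, and it commits to a rule that turns reports into public opinions.

We prove that every weighted undirected network has an averaging rule under which truthful reporting is a dominant strategy and the total cost is within an absolute constant of the optimum. (If susceptibilities differ, each agent's cost is first normalized.) The rule uses no payments, no randomness, and no information about who is strategic. Our general constant, $4\cdot10^7$, is large. On unweighted $\chi$-colorable networks with a common susceptibility of at most $1/2$, it drops to $2\chi+36$.

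No truthful mechanism, even a randomized one, achieves a factor below $2$ on all networks. Moreover, a truthful linear rule loses a factor $\Omega(n)$ on a weighted star if it lets every agent affect her own public opinion, or if it resists colluding pairs. In particular, rewiring the network cannot make the original dynamics both truthful and efficient.

## 1 Introduction

Most work on the manipulation of opinion dynamics studies one outside adversary [4, 9]. Jalan and Papachristou [13] placed the adversaries inside the network. In their model, any set of users may act on false intrinsic opinions, each for her own benefit. They found that the damage can be substantial, and they proposed to mitigate it by identifying the misreporters. Their identification guarantee requires that the misreporters be a small minority and that true opinions be linear in known features.

We take up mitigation from the side of design:

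> **(RQ)** *Can a platform aggregate opinions so that **no user gains by misreporting**, without payments and without losing more than a constant factor in cost?*

The setting is the Friedkin–Johnsen (FJ) model [8], in the game form of [2]. The agents $V=[n]$ form an undirected network $G$ with weights $w_{ij}\ge0$, no self-loops, and Laplacian $L$. Agent $i$ has a private opinion $s_i\in\mathbb R$ and a known susceptibility $\alpha_i\in(0,1)$. At public opinions $z$, she pays

$$c_i(z)=(1-\alpha_i)\sum_j w_{ij}(z_i-z_j)^2+\alpha_i(z_i-s_i)^2 .$$

The FJ dynamics turn reports $s'$ into $z'=Bs'$, where $B=((I-A)L+A)^{-1}A$ and $A=\mathrm{diag}(\alpha_i)$. With $C=\sum_i c_i$, the *Price of Misreporting* (PoM) of [13] is $C(z')/C(Bs)$ at an equilibrium of the reporting game.

We let the platform commit to a different map from reports to public opinions. Costs are still measured on the true network with the true opinions. The obvious candidates fail. Under $B$, agents generally gain by lying. Under the identity map, they gain by moving toward their neighbors. A dictatorship is truthful, but its cost can exceed the optimum by any factor.

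We obtain three kinds of results.

**A Truthful Averaging Rule for Every Network.** We construct a row-stochastic matrix $F$ such that truthful reporting is dominant under $z=Fs'$, and the normalized cost is within an absolute constant of the optimum (Theorem 3.1). For a common susceptibility, the PoM is then bounded independently of the network, the susceptibility, and the strategic set. Under $B$, it is unbounded already for two agents.

**Algorithms for the Platform.** The rule listens only to a *panel* of agents, selected from the network and susceptibilities alone. The panel can be found in polynomial time, and $F$ is the limit of a geometrically convergent iteration (Section 4).

**Limits on Truthful Design.** A factor of $2$ is unavoidable in the worst case (Theorem 3.4). For linear rules, it is sometimes necessary to ignore an agent, and resistance to collusion is incompatible with a constant factor (Theorem 3.5).

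### 1.1 Preliminaries and Notations

Put $a_i=\alpha_i/(1-\alpha_i)$, $d_i=\sum_jw_{ij}$ and $\sigma_i=a_i+d_i$. We write $v_j$ or $v(j)$ for a coordinate, $|v|$ for the Euclidean norm, $e_i$ for a basis vector, and $x_+=\max(x,0)$. For $Y\subseteq V$, let

$$\|v\|_Y^2=\sum_{i\in Y}a_iv_i^2,\qquad \|v\|_\sigma^2=\sum_{i\in V}\sigma_iv_i^2,\qquad \mathcal D(v)=v^TLv=\sum_{i<j}w_{ij}(v_i-v_j)^2 .$$

The *normalized cost* $\tilde c_i=c_i/(1-\alpha_i)$ gives agent $i$ the same incentives as $c_i$. Its total and its optimum are

$$\tilde C(z)=2\mathcal D(z)+\|z-s\|_V^2,\qquad \mathrm{OPT}(s)=\min_z\tilde C(z).$$

For a common $\alpha$, ratios of $\tilde C$ equal ratios of $C$. If $z^*$ is the minimizer, then $\tilde C(z)=\mathrm{OPT}(s)+\mathcal N(z-z^*)$, where $\mathcal N(v)=2\mathcal D(v)+\|v\|_V^2$.

Components can be treated separately, so we assume that $G$ is connected.

### 1.2 Related Work

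**Opinion Dynamics.** Bindel, Kleinberg and Oren [2] proved that the FJ equilibrium on an undirected network is within $9/8$ of optimal when nobody misreports. The closest work to ours is [13], which introduced the reporting game and its first-order conditions. It states a PoM bound for the case where all agents are strategic, and that bound grows with the spectral radius of $L$.

**Manipulation of Network Games.** Ebrahimi and Franceschetti [7] study costly misreporting in a multiplex consensus model. They tune the weights of the layers and do not seek a truthful rule. Zhang, Parasnis and Amin [17] use ambiguity about the network to encourage truthful answers when a planner sets prices. Alonso, Dessein and Matouschek [1] study cheap talk between two divisions with similar quadratic costs. We know of no earlier truthful, payment-free, constant-factor mechanism for the FJ cost on general networks.

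**Mechanism Design without Money.** We follow the program of Procaccia and Tennenholtz [16]. In its classical cases, such as voting on a line [15] and regression [6], each agent cares about one number. Here she also cares about the outcomes of all her neighbors.

Several of our ingredients have precedents. We start from an objective of the Clarke–Groves type [5, 11] and use disagreement in place of burnt money [12]. Agents outside the panel play a role like that of the excluded agents of Green and Laffont [10]. Our fixed point resembles a consistent conjectures equilibrium [3]. One step in the panel analysis is Maz'ya's truncation argument [14].

## 2 Truthful Opinion Formation

After the platform announces a possibly randomized *mechanism* $M$, the game has two phases.

1. *Reporting Phase.* Each agent in an unknown set $S$ chooses a report $s_i'$. The others report $s_i'=s_i$.
2. *Aggregation Phase.* The public opinions are set to $z=M(s')\in\mathbb R^n$.

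**Definition 2.1.** $M$ is *truthful* if reporting $s_i$ minimizes agent $i$'s expected cost, for every $i$, every $s_i$, and all reports of the others. Its *ratio* is the least $K$ such that $\mathbb E\,\tilde C(M(s))\le K\cdot\mathrm{OPT}(s)$ for all $s$. It is *linear* if $M(s')=Fs'$ for a fixed matrix $F$.

The next lemma applies the first-order calculation of [13] to a general matrix. All proofs are in Appendix A.

**Lemma 2.2.** *A linear mechanism $F$ is truthful if and only if, for all $i$ and $s$, the vector $z=Fs$ satisfies*

$$a_iF_{ii}(z_i-s_i)+\sum_jw_{ij}(F_{ii}-F_{ji})(z_i-z_j)=0. \tag{1}$$

*In that case, misreporting by $h$ raises $\tilde c_i$ by exactly $a_iF_{ii}h^2$.*

**The FJ Rule Can Be Arbitrarily Bad.** Take two strategic agents with $\alpha=1/2$, an edge of weight $W$, and $s=(1,0)$. Under $B$, their equilibrium conditions are

$$z_i'-s_i+\tfrac{W}{1+W}(z_i'-z_j')=0\qquad(j\ne i).$$

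Hence $z_1'-z_2'\ge1/3$ and $\tilde C(z')\ge2W/9$. Since $\tilde C(Bs)\le1/2$, the PoM is at least $4W/9$.

**A Truthful Rule on a Path.** On the unweighted three-vertex path with $\alpha=1/2$, condition (1) holds for

$$F=\begin{pmatrix}\tau&0&1-\tau\\ 1/2&0&1/2\\ 1-\tau&0&\tau\end{pmatrix},\qquad \tau=\frac12+\frac1{2\sqrt2}.$$

The middle report is ignored. An endpoint who exaggerates moves closer to her own opinion, but the added disagreement outweighs the gain.

## 3 Price of Truthfulness

Our main theorem achieves this balance on every network.

**Theorem 3.1.** *For every weighted undirected network and all $\alpha_1,\dots,\alpha_n\in(0,1)$, there are a set $R\subseteq V$ and a row-stochastic matrix $F$ with the following properties.*

1. *$F$ is truthful. For $i\in R$ we have $F_{ii}>0$, and for $i\notin R$ column $i$ is zero.*
2. *$\tilde C(Fs)\le4\cdot10^7\cdot\mathrm{OPT}(s)$ for every $s\in\mathbb R^n$.*
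3. *$F$ can be computed to entrywise error $\eta$ with $\mathrm{poly}(n,\log(a_{\max}/a_{\min}),\log(1/\eta))$ arithmetic operations and square roots.*

By Lemma 2.2, truthful reporting is strictly dominant on $R$, and the other reports have no effect. Converting from $\tilde C$ to $C$ gives the following.

**Corollary 3.2.** *Under $F$, for every strategic set $S$, every pure Nash equilibrium has outcome $z'=Fs$, and*

$$C(z')\le4\cdot10^7\cdot\frac{1-\alpha_{\min}}{1-\alpha_{\max}}\cdot C(Bs).$$

The constant is much smaller on networks with a small chromatic number.

**Theorem 3.3.** *Suppose that $G$ is unweighted, that a proper coloring with $\chi\ge2$ colors is given, and that $\alpha_i=\alpha\le1/2$ for all $i$. Then Theorem 3.1 holds with $2\chi+36$ in place of $4\cdot10^7$.*

Under these assumptions the ratio is at most $40$ on trees and $44$ on planar networks, whatever the degrees. Some loss is unavoidable.

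**Theorem 3.4.** *For two agents with $\alpha=1/2$ joined by an edge of weight $W$, every truthful mechanism, including nonlinear and randomized ones, has ratio at least $2-\sqrt{2/W}$.*

Call a mechanism *pair-proof* if two agents can never both strictly gain by misreporting together while the others are truthful.

**Theorem 3.5.** *Consider the star with $n\ge3$ agents, edge weights $n^3$, and $\alpha=1/2$. A truthful linear mechanism $F$ has ratio at least $(n-2)/17$ if either*

*(a) $F_{ii}\neq0$ for every $i$, or*

*(b) $F$ is pair-proof.*

FJ dynamics on any directed or undirected network, with any susceptibilities in $(0,1)$, have a positive diagonal. So part (a) covers every attempt to obtain truthfulness by adding, deleting or reweighting links.

## 4 Building the Rule from the Network

**Shadow Dynamics.** For a nonempty panel $R\subseteq V$, define

$$J(v)=4\mathcal D(v)+\|v-s\|_R^2,\qquad \mathcal E_R(v)=4\mathcal D(v)+\|v\|_R^2=v^TH_Rv,$$

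where $H_R=4L+\mathrm{diag}(a_i1_{i\in R})$. Let $\Gamma^R=H_R^{-1}$. For $i\in R$, put $u_i=u_i^R=a_i\Gamma^Re_i$ and $t_i=u_i(i)$. The *shadow opinions*

$$y=\sum_{i\in R}s_iu_i$$

minimize $J$, so $J(v)=J(y)+\mathcal E_R(v-y)$ for every $v$.

The rule $s\mapsto y$ is generally not truthful, because a panel member bears only part of the disagreement that she creates. A payment could correct this. We instead displace her public opinion from $y_i$, so that disagreement with her neighbors supplies the correction.

The displacement also changes her neighbors' costs. Outside the panel this creates no incentive problem, since those reports are ignored. We therefore need a panel with little internal weight that still represents the whole network.

**Definition 4.1.** Let $\varepsilon=1/3600$. A nonempty panel $R$ is *$\kappa$-good* if:

- (P1) $\sum_{j\in R}w_{ij}\le\varepsilon\sigma_i$ for all $i\in R$;
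- (P2) $u_j(i)\le3/4$ for all distinct $i,j\in R$;
- (P3) $\mathcal N(v)\le\kappa\,\mathcal E_R(v)$ for all $v\in\mathbb R^n$.

> **Algorithm 1: Selecting the Panel**
>
> Number the agents so that $\rho_i=a_i/\sigma_i$ is nonincreasing. Put $\delta=\varepsilon/2$, and $\gamma_{ij}=w_{ij}\rho_i/\delta$ for $i<j$. Start with $R_0=R_1=\emptyset$.
>
> 1. For $j=1,\dots,n$, add $j$ to $R_0$ if $\sum_{i\in R_0,\,i<j}\gamma_{ij}\le a_j$.
> 2. For $i\in R_0$ in decreasing order, add $i$ to $R_1$ if $\sum_{j\in R_1,\,j>i}\gamma_{ij}\le a_i$.
> 3. Set $R=R_1$. While some distinct $i,j\in R$ have $u_j^R(i)>3/4$, delete $i$ from $R$. Return $R$.

**Proposition 4.2.** *Algorithm 1 returns a $\kappa$-good panel with $\kappa=1.9\cdot10^7$.*

**Calibrating the Displacements.** Let $f_i$ denote column $i$ of $F$. Condition (1) for agent $i$ at $s=e_i$ is a quadratic equation for $f_i(i)$. For another panel member $j$, it expresses $f_i(j)$ through the values of $f_i$ at the neighbors of $j$. Algorithm 2 iterates these equations.

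> **Algorithm 2: Computing the Rule**
>
> If $R=\{i\}$, return $F=\mathbf 1e_i^T$. Otherwise, start from $x_{ij}=0$ for distinct $i,j\in R$, and repeat:
>
> 1. For each $i\in R$, put $f_i(j)=u_i(j)+x_{ij}$ for $j\in R\setminus\{i\}$, and $f_i(j)=u_i(j)$ for $j\notin R$. Let $f_i(i)=\tau_i$ be the larger root of
> $$\sum_jw_{ij}(\tau-f_i(j))^2=a_i\tau(1-\tau). \tag{2}$$
> 2. For each $j\in R$, put $m_j=a_j\tau_j+\sum_kw_{jk}(\tau_j-f_j(k))_+$ and $\pi_{jk}=w_{jk}(\tau_j-f_j(k))_+/m_j$.
> 3. Replace every $x_{ij}$ by $\sum_k\pi_{jk}f_i(k)-u_i(j)$.
>
> Return the matrix with the limiting columns $f_i$ for $i\in R$, and zero columns elsewhere.

**Proposition 4.3.** *For a $\kappa$-good panel, Algorithm 2 is well defined. After $T$ rounds, its entrywise error is at most $4(2/3)^T\sqrt{a_{\max}/a_{\min}}$. Its limit is row-stochastic and truthful, has $F_{ii}>0$ on $R$, and has ratio at most $2\kappa+35$.*

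Algorithm 1 needs at most $n$ matrix inversions, so the two propositions prove Theorem 3.1.

The resulting rule has a local description. Agents outside the panel receive their shadow opinions. Each panel member $i$ satisfies the FJ equilibrium equation with the attenuated weights $w_{ij}(1-F_{ji}/F_{ii})\in[0,w_{ij}]$.

## 5 Managerial Insights and Discussion

### 5.1 Platform Governance

**Prevention without Detection.** Corollary 3.2 holds even when every user is strategic. It needs no features and no prior distribution on opinions.

**Link Changes Are Not Enough.** By Theorem 3.5, a truthful and efficient linear rule must sometimes give a user no influence at all. On the star in that theorem, Algorithm 1 listens to the leaves and ignores the hub.

**Scope.** The guarantees concern agents who act independently and minimize the costs $c_i$. They assume that the platform determines the public opinions, as a mediator with commitment would. They do not cover agents who can revise their public opinions afterwards.

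### 5.2 Conclusion

On undirected networks with a common susceptibility, misreporting has an unbounded price under the FJ rule. Eliminating it has a bounded price, whose worst-case value lies between $2$ and $4\cdot10^7$. We have not optimized the upper bound, and we expect the true value to be far smaller. It also remains open whether nonlinear or randomized mechanisms can resist coalitions at a constant factor.

## A Proofs

### Proof of Lemma 2.2

Let $s$ consist of agent $i$'s true opinion and the others' reports. Reporting $s_i+h$ changes $\tilde c_i$ by $2h$ times the left side of (1), plus

$$h^2\Big(a_iF_{ii}^2+\sum_jw_{ij}(F_{ii}-F_{ji})^2\Big).$$

The change is nonnegative for all $h$ exactly when (1) holds. At $s=e_i$, condition (1) says that the bracket equals $a_iF_{ii}$. ∎

### Estimates for the Shadow Dynamics

**Lemma A.1.** *The entries of $\Gamma^R$ are positive and do not increase when $R$ grows. For $i,j\in R$,*

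$$\sum_{k\in R}u_k=\mathbf 1,\qquad a_iu_j(i)=a_ju_i(j),\qquad u_i\le t_i\mathbf 1,\qquad t_i\ge\frac{a_i}{4\sigma_i}.$$

*If $|R|\ge2$, then $0<t_i<1$. In that case put $E_i=a_it_i(1-t_i)$ and $\Lambda_i(s)=a_i(s_i-y_i)^2/(1-t_i)$. Then:*

*(a) $\sum_{i\in R}\Lambda_i(s)\le2J(y)$;*

*(b) $4\mathcal D(u_i)\le E_i$;*

*(c) under (P2), $\sum_{j\in R\setminus\{i\}}\Lambda_j(e_i)\le4E_i$.*

*Proof.* The matrix $H_R$ is positive definite and irreducible, with nonpositive off-diagonal entries. So its inverse is entrywise positive, and the inverses of its principal submatrices are nonnegative. For $R\subseteq R'$,

$$\Gamma^R-\Gamma^{R'}=\Gamma^R(H_{R'}-H_R)\Gamma^{R'}\ge0\quad\text{entrywise}.$$

The two identities follow from $L\mathbf 1=0$ and the symmetry of $\Gamma=\Gamma^R$. The lower bound on $t_i$ follows from $\Gamma_{ii}\ge1/(H_R)_{ii}$.

The matrix $\Gamma-\Gamma e_ie_i^T\Gamma/\Gamma_{ii}$ is the inverse of $H_R$ with row and column $i$ removed, padded with zeros. It is therefore nonnegative, which gives

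$$u_k(j)\ge u_k(i)\,u_i(j)/t_i\qquad(i,k\in R,\ j\in V). \tag{3}$$

Summing over $k\in R$ gives $u_i(j)\le t_i$.

(a) Put $g_{ij}=a_iu_j(i)=g_{ji}$. With all sums over $R$,

$$\sum_{j\ne i}g_{ij}=a_i(1-t_i),\qquad a_i(s_i-y_i)=\sum_{j\neq i}g_{ij}(s_i-s_j).$$

Hence $J(y)=\sum_ia_is_i(s_i-y_i)=\sum_{i<j}g_{ij}(s_i-s_j)^2$. By Cauchy–Schwarz, $\Lambda_i(s)\le\sum_jg_{ij}(s_i-s_j)^2$. Now sum over $i$.

(b) At $s=e_i$ we have $a_i(1-t_i)=J(u_i)\ge4\mathcal D(u_i)+a_i(1-t_i)^2$.

(c) For $j\in R\setminus\{i\}$, sum (3) over $k\in R\setminus\{j\}$ and use (P2). This gives $1-t_j\ge u_i(j)/(4t_i)$. Hence $\Lambda_j(e_i)=g_{ij}u_i(j)/(1-t_j)\le4t_ig_{ij}$. Now sum over $j$. ∎

### Proof of Proposition 4.2

**Conditions (P1) and (P2).** Agent $1$ enters $R_0$, and the last member of $R_0$ enters $R_1$. For $i\in R_1$, the ordering and the two tests give

$$\frac{\rho_i}{\delta}\sum_{j\in R_1}w_{ij}\le\sum_{k\in R_0,\,k<i}\gamma_{ki}+\sum_{j\in R_1,\,j>i}\gamma_{ij}\le2a_i .$$

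So $R_1$ and all its subsets satisfy (P1).

When Step 3 deletes $i$ because of $j$, call $j$ the *witness* of $i$. At that moment $t_j\ge u_j(i)>3/4$, and later deletions can only increase $t_j$. Thus $u_k(j)<1/4$ for all $k\ne j$ from then on, so a witness is never deleted. The final $R$ is therefore nonempty, and it satisfies (P2).

**Loss in Steps 1 and 2.** Each $i\in R_0\setminus R_1$ failed the second test, and each $j\in R_1$ passed the first. Write $v_i=v_j+(v_i-v_j)$, and use the triangle inequality and $\gamma_{ij}\le w_{ij}/\delta$:

$$\|v\|_{R_0\setminus R_1}\le\Big(\sum_{i\in R_0\setminus R_1}\ \sum_{j\in R_1,\,j>i}\gamma_{ij}v_i^2\Big)^{1/2}\le\|v\|_{R_1}+\sqrt{\mathcal D(v)/\delta}. \tag{4}$$

Similarly, each $j\notin R_0$ failed the first test, and $\sum_{j>i}\gamma_{ij}\le\rho_id_i/\delta\le a_i/\delta$. Hence

$$\|v\|_{V\setminus R_0}\le\Big(\sum_{j\notin R_0}\ \sum_{i\in R_0,\,i<j}\gamma_{ij}v_j^2\Big)^{1/2}\le\frac{\|v\|_{R_0}+\sqrt{\mathcal D(v)}}{\sqrt\delta}. \tag{5}$$

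**Loss in Step 3.** Let $Z=R_1\setminus R$, and write $a(Y)=\sum_{i\in Y}a_i$. We claim that

$$a(Y)\le\mathcal E_R(v)\quad\text{whenever }Y\subseteq Z\text{ and }v=1\text{ on }Y. \tag{6}$$

For $i\in Y$, let $Y_i$ consist of $i$ and the members of $Y$ deleted after $i$. Just before the deletion of $i$, the panel contained $R\cup Y_i$. By monotonicity, the witness $j\in R$ of $i$ has $u_j^{R\cup Y_i}(i)>3/4$. Therefore

$$\sum_{k\in Y_i}a_k\Gamma^{R\cup Y}_{ik}\le\sum_{k\in Y_i}u_k^{R\cup Y_i}(i)<\frac14 .$$

Let $b=\sum_{i\in Y}a_ie_i$. Multiplying by $a_i$, summing, and using symmetry gives $b^T\Gamma^{R\cup Y}b\le a(Y)/2$. By Cauchy–Schwarz,

$$a(Y)^2=(b^Tv)^2\le\tfrac12a(Y)\,\mathcal E_{R\cup Y}(v)=\tfrac12a(Y)\big(\mathcal E_R(v)+a(Y)\big).$$

This proves (6).

Now let $v$ be arbitrary. For $k\in\mathbb Z$, put

$$v^{(k)}_i=\min\{2^{k-1},(|v_i|-2^{k-1})_+\},\qquad Z_k=\{i\in Z:|v_i|\ge2^k\}.$$

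By (6), $4^{k-1}a(Z_k)\le\mathcal E_R(v^{(k)})$. The numbers $v^{(k)}_i$ are nonnegative, nondecreasing functions of $|v_i|$, and they sum to $|v_i|$. So all cross terms in $\mathcal E_R(\sum_kv^{(k)})$ are nonnegative. Taking absolute values does not increase $\mathcal E_R$, and thus $\sum_k\mathcal E_R(v^{(k)})\le\mathcal E_R(v)$. Since $v_i^2\le3\sum_{k:\,2^k\le|v_i|}4^k$, we obtain

$$\|v\|_Z^2\le3\sum_k4^ka(Z_k)\le12\,\mathcal E_R(v).$$

**Condition (P3).** Normalize $\mathcal E_R(v)=1$. Then $\mathcal D(v)\le1/4$ and $\|v\|_{R_1}^2\le13$. As $\delta^{-1/2}<85$, inequality (4) gives $\|v\|_{R_0}\le2\sqrt{13}+42.5<50$. Then (5) gives $\|v\|_{V\setminus R_0}<4300$. Hence

$$\mathcal N(v)<\tfrac12+50^2+4300^2<1.9\cdot10^7. \qquad ∎$$

### Estimates for One Panel Member

The next lemma controls equation (2), with constants that do not depend on the degree or the susceptibility.

**Lemma A.2.** *Let $a>0$, $w_j>0$, $d=\sum_jw_j$ and $\sigma=a+d$. Let $a/(4\sigma)\le t<1$ and $E=at(1-t)$. Write $\|p\|_w^2=\sum_jw_jp_j^2$. If $\|p\|_w^2\le E/3$, then*

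$$\sum_jw_j(x+p_j)^2=a(t+x)(1-t-x) \tag{7}$$

*has exactly one positive root $x$. Put*

$$\tau=t+x,\qquad \Delta_j=x+p_j,\qquad m=a\tau+\sum_jw_j(\Delta_j)_+,$$

$$\psi=\Big(\tau\sqrt{a(1-t)},\ \big(\sqrt{w_j}\,(\Delta_j)_+\big)_j\Big),\qquad \phi=\frac{\sqrt\sigma}{m}\,\psi .$$

*Then $\sigma x^2\le16E$ and $|\phi|\le\sqrt3$. If $\tilde p$ is another such vector and $h=\|p-\tilde p\|_w$, then*

$$\sqrt\sigma\,|x-\tilde x|\le4h,\qquad|\phi-\tilde\phi|\le17h/\sqrt E .$$

*Proof.* Put $P=\sum_jw_jp_j$, so that $P^2\le dE/3$, and put $b=P+a(t-\frac12)$. Equation (7) reads

$$\sigma x^2+2bx=E-\|p\|_w^2 .$$

The right side is positive, so exactly one root is positive. For this root, $\nu=\sigma x+b$ is positive, and

$$\nu^2=b^2+\sigma(E-\|p\|_w^2)\ge b^2+\tfrac23\sigma E .$$

Also $m\ge m_0:=a\tau+\sum_jw_j\Delta_j=\sigma x+at+P=\nu+a/2$. In particular, $m^2\ge m_0^2\ge\frac23\sigma E$.

*Size of $x$.* If $t<1/2$, then $a^2(\frac12-t)^2\le a^2(1-t)/4\le\sigma E$. So in all cases $-b\le(1+1/\sqrt3)\sqrt{\sigma E}$. Thus $\omega=x\sqrt{\sigma/E}$ satisfies $\omega^2-3.2\,\omega\le1$, which gives $\omega<4$.

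*Size of $\phi$.* Completing the square gives

$$a\tau^2+\|\Delta\|_w^2=\sigma x^2+2x(at+P)+at^2+\|p\|_w^2\le\frac{m_0^2}{\sigma}+at^2+\frac E3 .$$

Subtract $at\tau^2\ge at^3$ to get

$$|\psi|^2\le a(1-t)\tau^2+\|\Delta\|_w^2\le\frac{m_0^2}\sigma+\frac{4E}3\le\frac{3m_0^2}{\sigma}. \tag{8}$$

Hence $|\phi|\le\sqrt3$.

*Variation of $x$.* We have

$$\frac{a^2}4=(b-P)^2+aE\le\tfrac32b^2+3P^2+aE\le\tfrac32b^2+\sigma E\le\tfrac32\nu^2 .$$

So $m_0\le(1+\sqrt{3/2})\,\nu$, and (8) gives $\sqrt\sigma\|\Delta\|_w\le\sqrt3\,m_0\le4\nu$. The segment from $p$ to $\tilde p$ stays in the ball $\|\cdot\|_w^2\le E/3$. Differentiating (7) along it gives $\nu\dot x=-\sum_jw_j\Delta_j\dot p_j$. Hence $\sqrt\sigma|\dot x|\le4\|\dot p\|_w$, and we integrate.

*Variation of $\phi$.* The preceding bound gives

$$|\psi-\tilde\psi|\le\sqrt\sigma|x-\tilde x|+h\le5h,\qquad|m-\tilde m|\le\sigma|x-\tilde x|+\sqrt d\,h\le5\sqrt\sigma\,h .$$

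Since $\phi-\tilde\phi=\frac{\sqrt\sigma}m(\psi-\tilde\psi)+\frac{\tilde m-m}m\tilde\phi$, it follows that

$$|\phi-\tilde\phi|\le5(1+\sqrt3)\sqrt{3/(2E)}\;h\le17h/\sqrt E. \qquad ∎$$

### Proof of Proposition 4.3

If $R=\{i\}$, then $F=\mathbf 1e_i^T$ is row-stochastic and satisfies (1). Also $Fs=y$, so the last part of Step 5 applies with $\xi=0$. Assume now that $|R|\ge2$.

**Step 1: One round is well defined.** For an array $X=(x_{ij})$ indexed by distinct $i,j\in R$, define the norm

$$\|X\|=\max_{i\in R}\Big(\frac1{E_i}\sum_{j\in R\setminus\{i\}}\sigma_jx_{ij}^2\Big)^{1/2}.$$

Suppose that $\|X\|\le4$. For each neighbor $j$ of $i\in R$, put $p^i_j=t_i-f_i(j)$. By (P1), $w_{ij}\le\varepsilon\sigma_j$ for $i,j\in R$. Together with Lemma A.1(b), this gives

$$\|p^i\|_w\le\sqrt{\mathcal D(u_i)}+\sqrt{\varepsilon E_i}\,\|X\|\le\Big(\frac12+\frac4{60}\Big)\sqrt{E_i}<\sqrt{E_i/3}.$$

So Lemma A.2 applies to agent $i$. It provides $x_{ii}:=\tau_i-t_i>0$ and a vector $\phi_i$. Let $\Phi(X)$ be the array produced by the round.

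Put $\mu_j=a_j\tau_j/m_j>0$, so that $\mu_j+\sum_k\pi_{jk}=1$. Take any $s$ with shadow opinions $y$, and any $z=y+\xi$ with $\xi$ supported on $R$. For $j\in R$, define

$$r_j(s,z)=\Big(\sqrt{\tfrac{a_j}{1-t_j}}\,(s_j-y_j),\ \big(\sqrt{w_{jk}}\,(z_k-y_j)\big)_k\Big).$$

By the definition of $\phi_j$,

$$\sqrt{\sigma_j}\Big(\mu_js_j+\sum_k\pi_{jk}z_k-y_j\Big)=\langle\phi_j,r_j(s,z)\rangle. \tag{9}$$

Condition (P1) gives

$$\sum_{j\in R}\sum_kw_{jk}\xi_k^2\le\varepsilon\|\xi\|_\sigma^2 . \tag{10}$$

So for every $Y\subseteq R$, the triangle inequality yields

$$\Big(\sum_{j\in Y}|r_j(s,z)|^2\Big)^{1/2}\le\Big(\sum_{j\in Y}\Lambda_j(s)+2\mathcal D(y)\Big)^{1/2}+\frac{\|\xi\|_\sigma}{60}. \tag{11}$$

**Step 2: The ball $\|X\|\le4$ is invariant.** Take $s=e_i$ and $z=f_i$. Then $y=u_i$, and $\|\xi\|_\sigma^2\le16E_i+\sigma_ix_{ii}^2\le32E_i$. By (11) and Lemma A.1(b,c),

$$\Big(\sum_{j\in R\setminus\{i\}}|r_j(e_i,f_i)|^2\Big)^{1/2}\le\Big(\sqrt{4.5}+\frac{\sqrt{32}}{60}\Big)\sqrt{E_i}\le2.22\sqrt{E_i}. \tag{12}$$

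For $j\ne i$, the left side of (9) is $\sqrt{\sigma_j}\,\Phi(X)_{ij}$. Hence $\|\Phi(X)\|\le2.22\sqrt3<4$.

**Step 3: The round is a contraction.** Let $X$ and $\tilde X$ lie in the ball, with $h=\|X-\tilde X\|$. As in Step 1, $\|p^j-\tilde p^j\|_w\le h\sqrt{E_j}/60$. Lemma A.2 gives

$$|\phi_j-\tilde\phi_j|\le\frac{17h}{60},\qquad\|f_i-\tilde f_i\|_\sigma^2\le(1+16\varepsilon)E_ih^2 .$$

Write $\langle\phi_j,r_j\rangle-\langle\tilde\phi_j,\tilde r_j\rangle=\langle\phi_j-\tilde\phi_j,r_j\rangle+\langle\tilde\phi_j,r_j-\tilde r_j\rangle$. Bound the first terms using (12), and the second using (10) with $\xi=f_i-\tilde f_i$. This gives

$$\|\Phi(X)-\Phi(\tilde X)\|\le\frac{17\cdot2.22+\sqrt{3(1+16\varepsilon)}}{60}\,h\le\frac23h .$$

So the iterates converge to a fixed point, and their distance from it after $T$ rounds is at most $4(2/3)^T$. The entrywise bound follows from $E_i/\sigma_j\le a_{\max}/a_{\min}$ and, on the diagonal, from Lemma A.2.

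**Step 4: The limit is truthful and row-stochastic.** At the fixed point,

$$f_i(j)=\sum_k\pi_{jk}f_i(k)\qquad(j\in R\setminus\{i\}). \tag{13}$$

The coefficients are nonnegative and sum to less than $1$. So $f_i$ attains neither a positive maximum nor a negative minimum on $R\setminus\{i\}$. At all other agents $0\le f_i\le\tau_i$, because $0<u_i\le t_i<\tau_i$. Hence $0\le f_i\le\tau_i$ everywhere, and the positive parts in Algorithm 2 can be dropped.

Equation (2) now says that $f_i(i)=\mu_i+\sum_k\pi_{ik}f_i(k)$. Together with (13), this shows that every $z=Fs$ satisfies

$$z_j=\mu_js_j+\sum_k\pi_{jk}z_k\qquad(j\in R). \tag{14}$$

Multiplied by $m_j$, this is exactly (1). For $j\notin R$, condition (1) holds because column $j$ is zero. So $F$ is truthful, and $F_{ii}=\tau_i>0$ on $R$.

The vector $v=F\mathbf 1-\mathbf 1$ vanishes outside $R$. By (14), it satisfies $v_j=\sum_k\pi_{jk}v_k$ on $R$. Considering a coordinate of largest absolute value gives $v=0$. Thus $F$ is row-stochastic.

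**Step 5: The cost.** Write $z=Fs=y+\xi$, where $\xi$ is supported on $R$. By (9) and (14), $\sqrt{\sigma_j}\,\xi_j=\langle\phi_j,r_j(s,z)\rangle$. Apply (11), Lemma A.1(a), and $2\mathcal D(y)\le J(y)/2$:

$$\|\xi\|_\sigma\le\sqrt3\Big(\sqrt{2.5\,J(y)}+\frac{\|\xi\|_\sigma}{60}\Big).$$

Hence $\|\xi\|_\sigma^2\le8J(y)$. By (P1), $\mathcal D(\xi)\le\sum_i(d_i+\varepsilon\sigma_i)\xi_i^2$. Therefore

$$\mathcal N(\xi)\le2(1+\varepsilon)\|\xi\|_\sigma^2\le17J(y).$$

By (P3), $\mathcal N(y-z^*)\le\kappa\big(J(z^*)-J(y)\big)$. The triangle and Cauchy–Schwarz inequalities give

$$\mathcal N(z-z^*)\le\Big(\sqrt{\kappa\,(J(z^*)-J(y))}+\sqrt{17J(y)}\Big)^2\le(\kappa+17)J(z^*).$$

Finally, $J(z^*)\le2\,\mathrm{OPT}(s)$. So $\tilde C(z)=\mathrm{OPT}(s)+\mathcal N(z-z^*)\le(2\kappa+35)\,\mathrm{OPT}(s)$. ∎

### Proof of Theorem 3.3

Start with any nonempty independent set $R$. Suppose that a monochromatic set $Y\subseteq V\setminus R$ has fewer than $|Y|$ neighbors in $R$. Replacing those neighbors by $Y$ gives a larger independent set. Such sets $Y$ can be found by bipartite matching, and after at most $n$ replacements none remains.

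By Hall's theorem, the members of each color class outside $R$ can then be matched into $R$. So each $j\notin R$ has an adjacent partner $j^*\in R$. Each member of $R$ is used at most $\chi-1$ times, since it has no neighbor of its own color. Sum the inequality

$$v_j^2\le\Big(1+\frac1{4(\chi-1)}\Big)v_{j^*}^2+(4\chi-3)(v_j-v_{j^*})^2$$

over $j\notin R$. The edges $\{j,j^*\}$ are distinct, and the common value of $a_i$ is at most $1$. Hence

$$\mathcal N(v)\le(\chi+\tfrac14)\|v\|_R^2+(4\chi-1)\mathcal D(v)\le(\chi+\tfrac14)\,\mathcal E_R(v).$$

Condition (P1) holds because $R$ is independent. For (P2), equal susceptibilities give $u_j(i)=u_i(j)\le t_i\le1-u_j(i)$, so $u_j(i)\le1/2$. Proposition 4.3 now applies with $\kappa=\chi+\frac14$. ∎

### Proof of Theorem 3.4

We may assume that the ratio $K$ is at most $2$. At the truthful profile $(p,q)$, let $U_i(p,q)$ be agent $i$'s expected normalized cost, and let $\bar z_i$ be her expected public opinion. Put $k=p-q$ and $\eta=(2W)^{-1/2}$. Since $\mathrm{OPT}\le k^2/2$,

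$$U_1+U_2\le Kk^2/2,\qquad|\bar z_1-\bar z_2|\le\eta|k| .$$

Agent 1 with opinion $p-1$ does not gain by reporting $p$. Agent 2 with opinion $q+1$ does not gain by reporting $q$. These two constraints read

$$U_1(p,q)-U_1(p-1,q)\ge2(p-\bar z_1)-1,$$

$$U_2(p,q)-U_2(p,q+1)\ge2(\bar z_2-q)-1 .$$

Let $\bar U_k$ be the average of $(U_1+U_2)(q+k,q)$ over $q=1,\dots,T$. Add the two constraints and average them. Shifting $q$ by one changes the average of the last $U_2$ term by at most $k^2/T$. So for integers $k\ge1$,

$$\bar U_k-\bar U_{k-1}\ge2(1-\eta)k-2-k^2/T .$$

Sum over $k\le N$ and let $T\to\infty$. This gives $KN^2/2\ge(1-\eta)N(N+1)-2N$. Letting $N\to\infty$ gives $K\ge2(1-\eta)=2-\sqrt{2/W}$. ∎

### Proof of Theorem 3.5

Label the hub $0$, and put $W=n^3$ and $\beta_i=F_{0i}$. It suffices to find an agent $i$ with $\beta_i\ge1/4$. Indeed, at $s=e_i$ we have $\mathrm{OPT}\le1$, while at least $n-2$ leaves $k$ have $s_k=0$. Each of these leaves contributes to $\tilde C$ the amount

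$$2W(z_k-z_0)^2+z_k^2\ge\frac{2W}{2W+1}\,\beta_i^2\ge\frac1{17}.$$

**(a)** For a leaf $k$, put $q_k=1+W(1-\beta_k/F_{kk})$. Condition (1) becomes

$$q_k(z_k-z_0)=s_k-z_0. \tag{15}$$

At $s=e_0$, this gives $q_k(\beta_0-F_{k0})=\beta_0\ne0$, so $q_k\neq0$. Substituting into condition (1) for the hub gives

$$z_0-s_0+\sum_k\frac W{q_k^2}(z_0-s_k)=0 .$$

Therefore

$$\beta_0=\Big(1+\sum_kW/q_k^2\Big)^{-1},\qquad\beta_k=W\beta_0/q_k^2>0 .$$

At $s=e_k$, equation (15) gives $F_{kk}=\beta_k+(1-\beta_k)/q_k$. Insert this into $(q_k-1)F_{kk}=W(F_{kk}-\beta_k)$, and use $q_k^2\beta_k=W\beta_0$:

$$q_k(1-2\beta_k)=1-\beta_k+W(1-\beta_k-\beta_0).$$

If every $\beta_i$ were below $1/4$, this would force $q_k>W/2$ for all leaves. Then $\beta_0>(1+4n/W)^{-1}>1/2$, a contradiction.

**(b)** Let $U_i(s)$ be agent $i$'s normalized cost under truthful reports. It is a quadratic form in $s$. By (1), $\partial_iU_i=2(s_i-z_i)$, so $\partial_i\partial_jU_i=-2F_{ij}$ for $j\ne i$.

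Suppose that $F_{ij}F_{ji}\ne0$ for some $i\neq j$. Then the linear forms $\partial_jU_i$ and $\partial_iU_j$ are both nonzero at some $s$. Shifting the two reports by $h=(h_i,h_j)$ changes agent $i$'s cost by $h_j\,\partial_jU_i(s)+O(|h|^2)$, and similarly for agent $j$. A small shift with suitable signs benefits both agents. So pair-proofness forces $F_{ij}F_{ji}=0$ for all $i\ne j$.

We may assume that the ratio is at most $n$. Since $\mathrm{OPT}(\mathbf 1)=0$, we have $\sum_j\beta_j=1$. Taking $s=e_j$ gives $2W(F_{kj}-\beta_j)^2\le n$, so

$$|F_{kj}-\beta_j|\le\frac1{\sqrt2\,n}\qquad\text{for all }k.$$

Thus column $j$ has no zero entry whenever $|\beta_j|>1/(\sqrt2\,n)$. At most one column can have this property. Hence some agent has $\beta_i\ge1-1/\sqrt2>1/4$. ∎
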